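# On sampled stabilization under fast bounded noise: an effective Hamiltonian built from the hypoelliptic heat kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded noise with a short correlation time $\tau$ is usually replaced by white noise for the purpose of design. This paper determines what a sample-and-hold controller with period $\delta\gg\tau$ can achieve against the bounded noise itself when the noise gain depends on the control. The coefficients are smooth and bounded, the noise is a hidden bounded diffusion, and the state is measured with an independent error of size $\delta^K$, where $K$ may be arbitrarily large. The answer depends on $\kappa=\lim\Gamma\tau/\delta^{3/2}$, where $\Gamma$ is a constant of the noise. If $\kappa=0$, the white-noise model gives the correct optimal cost, with no non-degeneracy assumption. If $0<\kappa<\infty$ and the system is bracket generating with a constant bracket structure, the optimal cost obeys a different Bellman equation. Its Hamiltonian contains the logarithmic gradient of a heat kernel on a nilpotent group, and its non-smooth control Lyapunov functions characterize the best mean capture time. If $\kappa=\infty$, the noise becomes an actuator: a unicycle can be parked, in the time-average sense, by modulating its noise gains alone.

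## I. Introduction

Clarke, Ledyaev, Sontag and Subbotin [2] showed how a non-smooth control Lyapunov function yields a stabilizing sampled feedback. Osinenko, Yaremenko and Malaniya [1] carried this construction over to systems $\dot X=f(X,U)+\sigma(X,U)Z$ with a bounded random input $Z$. They motivate this model by observing that bounded noise [3] can imitate white noise closely. A close imitation, however, has a short correlation time $\tau$ and an amplitude of order $\tau^{-1/2}$, while their theorem needs a small amplitude. For Itô equations there are viscosity control Lyapunov functions [4] and sampled stabilization results [1], [5], [6]. The question addressed here is which Lyapunov inequality governs the physical system lying between these two theories.

When the control does not multiply the noise, the white-noise model is known to be adequate. Kushner and Runggaldier [7] proved this by weak convergence, and Pradhan, Selk and Yüksel [8] proved it for Lipschitz policies by rough paths. These are the closest earlier results. There are signs that a controlled gain is different. Pathwise control problems degenerate when the control multiplies a rough signal [9], a feedback delay comparable to $\tau$ changes the limiting drift [10], and ratchets rectify colored noise [11].

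The mechanism studied here is simple. Two consecutive increments of the integrated noise have size $\sqrt\delta$ and covariance about $\Gamma\tau$. The first therefore predicts a bias of order $\tau/\sqrt\delta$ in the second. A controller that raises the gain when the bias is favorable obtains a drift of order $\tau/\delta^{3/2}$.

The difficulty is to find out how much a very accurate measurement of a nonlinear system reveals about the hidden noise. The sideways displacement of a wheeled robot, for instance, records a Lévy area. This area turns out to double the variance of the forecast.

**Contribution.** For the smooth bounded systems, noises and sensors of Section II, Theorem 1 identifies the limit of the optimal cost over all policies, whatever their memory. It also links stabilization to non-smooth control Lyapunov functions of the limiting Hamiltonian. For $\kappa>0$ it requires the bracket condition (A3). Theorem 2 treats $\kappa=\infty$ under the same condition. Theorem 3 gives a memoryless policy that satisfies the Itô Lyapunov inequality and yet destabilizes the physical system when $\kappa$ is large.

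Averaged Hamiltonians are familiar when the fast variable is observed [12]. To our knowledge, the Hamiltonian (6) and the forecast result behind it, Lemma 5, are new. The proofs borrow correctors from [13], splitting with integration by parts from [14], a non-degeneracy argument from [15], and nilpotent approximation from [16], [17].

**Table of notation**

| Symbol | Meaning |
|---|---|
| $C_b^m$ | functions bounded together with their derivatives up to order $m$ |
| $\sigma_j$ | $j$-th column of $\sigma$ |
| $e^{V}$, $\mathrm{ad}_fV$ | time-one flow of the vector field $V$, and the bracket $[f,V]$ |
| $N$, $x_k$ | $\delta/\tau$, and $X_{k\delta}$ |
| $C,c$ | positive constants independent of $\tau$, the initial data and the policy |

**Structure of the paper.** Section II sets up the model, and Section III states the main theorem. Section IV treats faster sampling, and Section V contains case studies. The proofs of the theorems are in the appendix.

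## II. Preliminaries

Consider the system

$$\dot X_t=f(X_t,U_t)+\tau^{-1/2}\sigma(X_t,U_t)Z_{t/\tau},\qquad X_t\in\mathbb R^n,\quad Z_t\in\mathbb R^d. \tag{1}$$

The controller receives the measurements

$$O_k=x_k+\delta^K\vartheta_k . \tag{2}$$

Here $K\ge1$ is fixed, and the $\vartheta_k$ are uniform on $[-1,1]^n$ and independent of each other and of $Z$. A *policy* applies on $[k\delta,(k+1)\delta)$ a control $U_k\in\mathbb U$ that is a Borel function of $O_0,\dots,O_k$. Policies may depend on $\tau$. Unless stated otherwise, limits are taken as $\tau\to0$, $\delta\to0$ and $N\to\infty$.

**(A1)** The set $\mathbb U$ is a compact metric space, and $u\mapsto(f,\sigma)(\cdot,u)$ is continuous into $C_b^m$ for every $m$.

**(A2)** We have $Z^j=h(Y^j)$, where the $Y^j$ are independent solutions of $dY=b(Y)dt+dB$ on a bounded open interval $I\ni0$ whose ends are not attained. The function $b$ is smooth and non-increasing. The function $h$ is smooth and bounded, $h'>0$, and $h$ has mean zero under the invariant law.

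The Doering–Cai–Lin, Kessler–Sørensen and Tsallis–Stariolo–Borland noises of [1] satisfy (A2) when, in the notation used there, $\gamma\ge0$ and $0\le q<1$. For the first, take $Y$ proportional to $\arcsin Z$.

Let $P_t$ and $\pi$ be the semigroup and the invariant law of $Y$. Put $h^j(y)=h(y^j)$ and $\chi^j=\int_0^\infty P_th^j\,dt$. We scale $h$ so that $\pi(h^j\chi^j)=1/2$, which gives the limiting white noise unit intensity. By reversibility,

$$\Gamma:=\int_0^\infty\pi(h^jP_t\chi^j)\,dt=\pi\big((\chi^j)^2\big)>0 .\qquad\text{Put }\ \kappa_\tau:=\frac{\Gamma\tau}{\delta^{3/2}}. \tag{3}$$

The white-noise model has the generator

$$\mathcal A^u\varphi=\nabla\varphi\Big(f+\tfrac12\sum_j(\nabla\sigma_j)\sigma_j\Big)+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\varphi). \tag{4}$$

Let $\mathfrak f$ be the free Lie algebra on letters $e_{jk}$, where $1\le j\le d$ and $k\ge0$. Give $e_{jk}$ the weight $2k+1$, and let $\mathfrak f_m$ be the part of weight $m$. For $\xi\in\mathfrak f$ and a fixed $u$, let $\xi^\delta$ be the vector field obtained by substituting $\delta^{k+1/2}\mathrm{ad}_f^k\sigma_j$ for $e_{jk}$. Thus $\xi^1$ is the unscaled field.

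**(A3)** There are splittings $\mathfrak f_m=\mathfrak m_m\oplus\mathfrak h_m$, independent of $(x,u)$, and an integer $r<2K$, with $\mathfrak m_m=0$ for $m>r$, such that:

1. the map $z\mapsto z^1(x)$ from $\mathfrak m=\bigoplus\mathfrak m_m$ to $\mathbb R^n$ is invertible, with inverse bounded uniformly in $(x,u)$;
2. for $\xi\in\mathfrak h_m$, the vector $\xi^1(x)$ lies in the image of $\bigoplus_{m'<m}\mathfrak m_{m'}$.

So the brackets span $\mathbb R^n$, and their linear relations modulo lower weights are the same everywhere. By the Leibniz rule, $\mathfrak h=\bigoplus\mathfrak h_m$ is an ideal. Let $\hat G$ be the nilpotent group of $\mathfrak f/\mathfrak h$, identified with $\mathfrak m$ by exponential coordinates. Regard $E_j(t)=\sum_k t^ke_{jk}/k!$ as a left-invariant vector field, and solve

$$d\hat\Xi_t=\sum_jE_j(t)(\hat\Xi_t)\circ dW_t^j,\qquad\hat\Xi_0=0, \tag{5}$$

where $W$ is a standard Brownian motion. By Hörmander's theorem, $\hat\Xi_1$ has a smooth density $\hat\varrho$.

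**Definition 1 (forecast).** The *forecast* is the random vector $\eta$ with components $\eta_j=-\big(E_j(1)\log\hat\varrho\big)(\hat\Xi_1)$.

It is integrable and centered, by Lemma 6.

**Definition 2 (effective Hamiltonian).** Put $H_0\varphi=\min_u\mathcal A^u\varphi$. Under (A3), put

$$H_\kappa\varphi(x)=\mathbb E\,\min_{u\in\mathbb U}\Big[\mathcal A^u\varphi(x)+\kappa\,\nabla\varphi(x)\,\sigma(x,u)\,\eta\Big]. \tag{6}$$

A *rule* is a Borel map $a:\hat G\to\mathbb U$. It is *simple* if it is constant on each of finitely many boxes and on the rest of $\hat G$. Let $\mathcal A^a_\kappa\varphi$ be the expectation of the bracket in (6) with $u=a(\hat\Xi_1)$. By measurable selection, $H_\kappa=\min_a\mathcal A_\kappa^a$.

For $o$ in a ball of fixed radius about $x$, the inverse function theorem defines a normalized increment $z=T_{x,u}(o)\in\mathfrak m$ by

$$e^{\delta f}\big(e^{z^\delta}(x)\big)=o. \tag{7}$$

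To *play* the rule $a$ at step $k$ means to set $U_k=a\big(T_{O_{k-1},U_{k-1}}(O_k)\big)$.

**Definition 3 (control Lyapunov function).** A lower semicontinuous $V:\mathbb R^n\to[0,\infty]$ is a *control Lyapunov function with $H_\kappa V\le F(x,V)$* if $H_\kappa\varphi(x)\le F(x,V(x))$ whenever $\varphi\in C^2$ and $V-\varphi$ has a finite local minimum at $x$.

This is the viscosity notion of [4], applied to (6).

## III. Main theorem

Let $\ell,\beta\in C_b^\infty$ with $\beta\ge0$, and let $g$ be bounded and Lipschitz. A policy has the finite-horizon cost

$$J(T,x)=\mathbb E\Big[\int_0^TD_t\,\ell(X_t)\,dt+D_T\,g(X_T)\Big],\qquad D_t=e^{-\int_0^t\beta(X_s)ds}, \tag{8}$$

where $X_0=x$. Its long-run average is

$$\langle\ell\rangle=\sup_x\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\ell(X_t)\,dt .$$

**Theorem 1.** *Assume (A1), (A2) and $\kappa_\tau\to\kappa<\infty$. If $\kappa>0$, assume also (A3). Then the following hold.*

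**(C1)** *For each $T$, the infimum of $J(T,x)$ over all policies converges, uniformly in $x$, to $w(T,x)$. Here $w$ is the viscosity solution, bounded on finite time intervals, of*

$$\partial_tw=H_\kappa w-\beta w+\ell,\qquad w(0,\cdot)=g. \tag{9}$$

**(C2)** *If there is a Lipschitz control Lyapunov function with $H_\kappa V\le c_0-\ell$ for a constant $c_0$, then there are policies with $\langle\ell\rangle\le c_0+o(1)$.*

**(C3)** *Let $\theta$ be the time at which a clock with rate $\beta(X_t)$ rings. The best mean capture time*

$$\Theta(x)=\sup_T\ \lim_{\tau\to0}\ \inf_{\text{policies}}\mathbb E[\theta\wedge T]$$

*is the smallest control Lyapunov function with $H_\kappa V\le-1+\beta V$. In particular, $\Theta(x)<\infty$ if and only if some such function is finite at $x$.*

**(C4)** *Let $\kappa=0$. Suppose that $V\ge0$ has bounded derivatives of orders one to three, and that a Borel map $\mu$ satisfies $\mathcal A^{\mu(x)}V(x)\le c_0-\ell(x)$ for all $x$. Then the memoryless policy $U_k=\mu(O_k)$ has $\langle\ell\rangle\le c_0+o(1)$.*

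**Remark 1.** If $\beta$ is supported in a target ball, the inequality in (C3) asks for strict decay outside that ball. In (C3) the horizon is fixed before $\tau\to0$. In (C2) and (C4) the horizon is infinite for each small $\tau$.

**Remark 2.** Since $\mathbb E\eta=0$, we have $H_\kappa\le H_0$. Equality holds if $\sigma$ does not depend on $u$, in agreement with [7], [8].

**Remark 3.** Here are three classes that satisfy (A3) for $K>2$.

- *Square $\sigma$ with a bounded inverse.* Then $\mathfrak m=\mathfrak f_1$, and $\eta$ is standard normal.
- *Contact systems.* Here $n=3$, $d=2$, and $\sigma_1,\sigma_2,[\sigma_1,\sigma_2]$ are uniformly independent. Then $\mathfrak m=\mathfrak f_1\oplus\mathfrak f_2$, and $\hat G$ is the Heisenberg group.
- *The Dubins car with steering noise.* Here $f=(\cos x_3,\sin x_3,u_1)$ and $\sigma=(0,0,u_2)^\top$ with $u_2\ge1$. Then $\mathfrak m$ is spanned by $e_{10}$, $e_{11}$ and $[e_{10},e_{11}]$.

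**Remark 4.** On the Heisenberg group, scaling shows that the entropy of the heat kernel at time $t$ is $2\log t$ plus a constant. Its derivative at $t=1$ is $\frac12\mathbb E|\eta|^2$, by de Bruijn's identity. Hence $\mathbb E|\eta|^2=4$, whereas a forecast from the two noise increments alone has second moment $2$. The effective Hamiltonian thus depends on the Lie brackets of the system.

## IV. Faster sampling

When $\kappa_\tau\to\infty$, the forecast dominates both the drift and the diffusion. The relevant Hamiltonian is then of first order:

$$H_\infty(x,p)=\mathbb E\min_u\ p^\top\sigma(x,u)\eta .$$

The inf-convolution method of [1], [2] applies to it.

**Theorem 2.** *Assume (A1)–(A3), $N\to\infty$ and $\kappa_\tau\to\infty$. Let $0\le\ell\in C_b^\infty$. Let $V\ge0$ be uniformly continuous, with $H_\infty(x,p)\le-\ell(x)$ for every $x$ and every proximal subgradient $p$ of $V$ at $x$. Then there are policies with $\langle\ell\rangle\to0$.*

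The same effect can do harm, even for memoryless policies. Take

$$n=d=1,\qquad\mathbb U=[1,2],\qquad f=-\tanh x,\qquad\sigma=u. \tag{10}$$

Then $\mathcal A^u\log\cosh x\le3\operatorname{sech}^2x-1$ for every $u$. If $\kappa=0$, (C4) shows that every memoryless policy has $\langle\operatorname{sech}^2\rangle\ge1/3-o(1)$.

**Theorem 3.** *For the system (10) with noise as in (A2), there are a smooth periodic function $s:\mathbb R\to[1,2]$ and a number $\kappa_0$ with the following property. If $N\to\infty$ and $\liminf\kappa_\tau>\kappa_0$, then the policy $U_k=s(O_k/\sqrt\delta)$ has $\langle\operatorname{sech}^2\rangle\to0$.*

Hence the exponent in the condition $\delta\gg\tau^{2/3}$ of (C4) cannot be improved.

## V. Case studies

**A sharp stabilizability threshold.** Replace the drift in (10) by $f\equiv1$. In the white-noise model, $\mathbb EX_t=x+t$ under every control. For the physical system,

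$$\mathbb E\min_{u\in[1,2]}pu\eta=-|p|/\sqrt{2\pi}.$$

If $\kappa<\sqrt{2\pi}$, Lemma 7 with $\varphi(x)=x$ shows that, for small $\tau$, $\mathbb EX_t\to\infty$ under every policy.

If $\kappa>\sqrt{2\pi}$, put $M=\sqrt2/(\kappa/\sqrt{2\pi}-1)$ and $V=M\sqrt{R^2+x^2}$. Then $H_\kappa V\le2M/R-\ell$ whenever $0\le\ell\le1$ and $\ell$ vanishes on $[-R,R]$. By (C2), the mean fraction of time spent outside $[-R-1,R+1]$ can be kept below $2M/R+o(1)$.

**Parking by noise.** Let $g_1=(\cos x_3,\sin x_3,0)^\top$ and $g_2=(0,0,1)^\top$ be the fields of a unicycle. Take $\sigma=(u_1g_1,u_2g_2)$, $\mathbb U=[1,2]^2$, $K>1$, and any uncontrolled $f\in C_b^\infty$. Then

$$H_\infty(x,p)=-\tfrac12\sum_{j=1,2}|p^\top g_j(x)|\ \mathbb E|\eta_j| .$$

Let $V$ be the Carnot–Carathéodory distance to the origin. It is uniformly continuous, since $g_1,g_2,[g_1,g_2]$ is an orthonormal frame that is left-invariant for a group structure on $\mathbb R^3$. It decreases at unit speed along shortest paths, so its proximal subgradients at $x\ne0$ satisfy $\sum_j|p^\top g_j|\ge1$. Theorem 2, applied to a multiple of $V$, gives policies with $\langle|x|^2/(1+|x|^2)\rangle\to0$. The controller has no authority over the drift and cannot switch the noise off.

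## VI. Conclusion

Under fast bounded noise with a controlled gain, the sampling period enters the Lyapunov inequality itself, through $\kappa$ and the heat kernel of the nilpotent approximation. Several cases are not treated here: unbounded coefficients, error-free measurements, the piecewise constant noise model of [1], and the exact limit for $\kappa>0$ without (A3).

## Appendix

All estimates are uniform in the initial value $y$ of $Y$.

### A. The noise

Fix $r_0$ with $[-3r_0,3r_0]\subset I$. Let $\varpi(\zeta)\propto\exp(-1/(r_0^2-\zeta^2))$ be a probability density on $(-r_0,r_0)$. Put $\Lambda(t)=1-|2t-1|$ on $[0,1]$.

**Lemma 1.** *(a) For bounded $\psi$, we have $\|P_t\psi-\pi\psi\|_\infty\le Ce^{-ct}\|\psi\|_\infty$.*

*(b) There are $t_0,p_0>0$ with the following property. Cut $[0,N/2]$ into cells of length $t_0+1$ and a remainder. On an extended probability space, each cell is declared active with conditional probability at least $p_0$ given the past. On the last unit interval of an active cell, $Y=Y^\circ+\zeta\Lambda$ with $|Y^\circ|_\infty\le r_0$. Let $\mathcal G$ be generated by the list of active cells, the paths $Y^\circ$, and the rest of the path of $Y$. Given $\mathcal G$, the coordinates of all the $\zeta$ are independent with density $\varpi$.*

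*Proof.* (a) Drive two scalar copies by $B$ and $-B$. Since $b$ is non-increasing, their distance is at most $|I|+2B_t$ until they meet. So they meet by time $1$ with probability bounded below. Iterating gives the claim.

(b) By (a), there is $t_0$ such that $|Y_{t_0}|_\infty\le r_0/2$ with probability bounded below. Start a unit interval from such a point.

Under Wiener measure, $\zeta=Y_{1/2}-(Y_0+Y_1)/2$ is Gaussian and independent of $Y^\circ=Y-\zeta\Lambda$. On paths in $[-2r_0,2r_0]^d$, the Girsanov density of $Y$ is the product over coordinates of

$$\exp\Big(\int_{Y_0}^{Y_1}b-\tfrac12\int_0^1(b^2+b')(Y_t)\,dt\Big),$$

which is bounded below. Hence the law of $(Y^\circ,\zeta)$ dominates a fixed multiple of a product law with $|Y^\circ|_\infty\le r_0$ and $\zeta\sim\varpi^{\otimes d}$.

Toss a coin to select this component, and call the cell active if it is selected. Since $\Lambda$ vanishes at both ends, the later path does not depend on $\zeta$. ∎

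Conditioning gives the following identity for any adapted Lipschitz process $\Phi$:

$$\mathbb E[\Phi_N\chi(Y_N)]=\mathbb E[\Phi_{s_0}P_{N-s_0}\chi(Y_{s_0})]+\int_{s_0}^N\mathbb E[\Phi_s'\,P_{N-s}\chi(Y_s)]\,ds. \tag{11}$$

### B. One sampling step

**Lemma 2.** *Hold the control at $u$ and start from $(x,y)$. Then $\mathbb E|X_t-x|^2\le C\delta$ for $t\le\delta$. If $\varphi$ has bounded derivatives of orders one to three, then*

$$\mathbb E\varphi(X_\delta)-\varphi(x)=\delta\mathcal A^u\varphi(x)+\sqrt\tau\,\nabla\varphi(x)\sigma(x,u)\chi(y)+o\big((1+\kappa_\tau)\delta\big).$$

*The error depends on $\varphi$ only through these bounds.*

*Proof.* Let $\psi$ be bounded and continuous with $\pi\psi=0$, and put $R\psi=\int_0^\infty P_t\psi\,dt$. Then $\mathcal M_s=R\psi(Y_s)+\int_0^s\psi(Y)$ is a martingale with bounded increments over unit intervals. For $F\in C_b^1$, integration by parts gives

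$$\int_0^tF(X_s)\psi(Y_{s/\tau})\,ds=\tau\Big[F\,R\psi\Big]_t^0+\tau\int_0^t\nabla F\,\dot X_s\,R\psi\,ds+\tau\int_0^{t/\tau}F(X_{\tau s})\,d\mathcal M_s. \tag{12}$$

Note that $|\dot X|\le C\tau^{-1/2}$. Taking $F=\tau^{-1/2}\sigma_j$ and $\psi=h^j$ gives the moment bound.

Next take $F=\tau^{-1/2}\nabla\varphi\,\sigma_j$ and sum over $j$. Up to $O(t\sqrt\tau)$, the middle term is the integral of $\sum_{j,l}\nabla(\nabla\varphi\,\sigma_j)\sigma_l\,h^l\chi^j$. Apply (12) again with $\psi=h^l\chi^j-\frac12\mathbb I_{l=j}$. This yields

$$\mathbb E\varphi(X_t)-\varphi(x)=\mathbb E\int_0^t\mathcal A^u\varphi(X_s)\,ds+\sqrt\tau\,\mathbb E\Big[\nabla\varphi\,\sigma\chi\Big]_t^0+O(\tau+t\sqrt\tau). \tag{13}$$

Put $t=\delta$. The integral term is $\delta\mathcal A^u\varphi(x)+O(\delta^{3/2})$. By (11), the boundary term at $\delta$ is $O(\sqrt\tau e^{-cN}+\tau)$. Finally, $\tau=o(\delta)$ and $\kappa_\tau\delta=\Gamma\sqrt{\tau/N}$. ∎

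### C. Forecasting from iterated integrals

Fix an integer $L$. Let $\mathfrak g$ be the free nilpotent Lie algebra of step $L$ on the letters $e_{jk}$ with $k<L$. Let $G$ be its group, in exponential coordinates. Put $W^N_t=N^{-1/2}\int_0^{Nt}Z_s\,ds$.

Let $\Xi^N$ and $\Xi$ solve (5) on $G$, driven by $W^N$ and $W$ respectively. The next three lemmas concern the noise only.

**Lemma 3.** *For every integer $q\ge1$, we have $\mathbb E|(\Xi_s^N)^{-1}\Xi^N_t|^{2q}\le C_q|t-s|^q$ on $[0,1]$. All moments of $\sup_t|\Xi^N_t|$ are bounded, and $\Xi^N\to\Xi$ in law in $C([0,1];G)$.*

*Proof.* The coordinates are linear combinations of iterated integrals, and by the shuffle identity so are their powers. It therefore suffices to show that an iterated integral of length $m$ over $[s,t]$ has mean $O(|t-s|^{m/2})$. This is clear if $N(t-s)\le1$.

Otherwise, write the mean of $Z^{j_1}_{s_1}\cdots Z^{j_m}_{s_m}$ as a composition of $m$ semigroup operators, and split each as $\pi+(P-\pi)$. Since $\pi h^j=0$, a term vanishes if its last operator is $\pi$ or if two adjacent operators are $\pi$. So at most $m/2$ operators are $\pi$. After time integration each of these contributes $N(t-s)$, and each of the others contributes $O(1)$. The prefactor is $N^{-m/2}$, which proves the bound.

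Kolmogorov's criterion gives the maximal moments and tightness. The computation (13), with $1/N$ in place of $\tau$ and compactly supported test functions, shows that every limit solves the martingale problem of (5). ∎

**Lemma 4.** *Let $\varepsilon>0$. For large $N$ there is a weight $\omega\in[0,1]$ with $\mathbb E\omega\ge1-\varepsilon$, measurable with respect to the extended past at time $N/2$, such that*

$$\big|\mathbb E[\omega\,F\,(\mathcal Dg)(\Xi^N_t)]\big|\le C_{\varepsilon,\mathcal D}\,\|F\|_\infty\,\|g(\Xi^N_t)\|_{L^2}. \tag{14}$$

*This holds for $t\in[\frac12,1]$, $g\in C_c^\infty$, bounded $\mathcal G$-measurable $F$, and every differential operator $\mathcal D$ of order at most two with polynomial coefficients.*

*Proof.* *Step 1: spanning.* Put $v_j(t)=\mathrm{Ad}(\Xi_t)E_j(t)$. We claim that the vectors $v_j(t)$, $t\le\frac12$, span $\mathfrak g$ almost surely. The argument is Bismut's [15].

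By Blumenthal's law, their span over $[0,t]$ decreases to a deterministic subspace as $t\downarrow0$. Suppose that a covector $\lambda$ annihilates this subspace. Then $\lambda\,\mathrm{Ad}(\Xi_t)B(t)$ vanishes near $t=0$ for $B=E_j$. By Itô's formula and the uniqueness of the semimartingale decomposition, this property passes from $B$ to $[E_i,B]$ and to $B'$. At $t=0$ it shows that $\lambda$ annihilates all brackets of the $e_{jk}$. So $\lambda=0$.

Define $v_j^N$ from $\Xi^N$ in the same way. By Lemma 3, there are $c_\varepsilon>0$ and a partition of $[0,\frac12]$ into intervals $I_i$ such that, for large $N$, the following hold with probability at least $1-\varepsilon/2$:

- $\max_{j,\,t\le1/2}|\lambda v_j^N(t)|\ge2c_\varepsilon$ for every unit covector $\lambda$;
- each $v_j^N$ oscillates by at most $c_\varepsilon$ on each $I_i$.

*Step 2: derivatives.* Let $\partial_{ij}=N^{-1/2}\sum\partial/\partial\zeta^j$, summed over the active cells inside $NI_i$. The function $m_{ij}=\partial_{ij}\dot W^{N,j}$ equals $h'(Y^j)\Lambda$ on the last unit intervals of these cells and vanishes elsewhere. It is non-negative and bounded, with bounded $\partial$-derivatives. By Lemma 1(b), $\int m_{ij}\,dt\ge c|I_i|$ with probability tending to one.

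Variation of constants gives

$$(\partial_{ij}\Xi^N_t)(\Xi_t^N)^{-1}=\int_0^tv_j^N(s)\,m_{ij}(s)\,ds .$$

For $t\ge\frac12$, the right side is a vector $\mathsf J_{ij}\in\mathfrak g$ that does not depend on $t$. Iterating the formula bounds the $\partial$-derivatives of $\Xi^N_t$ and of $\mathsf J_{ij}$, of any fixed order, by polynomials in $\sup|\Xi^N|$.

Let $\mathsf J$ be the matrix with columns $\mathsf J_{ij}$. By Step 1, $\det\mathsf J\mathsf J^\top\ge2c'_\varepsilon>0$ with probability at least $1-\varepsilon$. Let $\omega$ be a smooth function of this determinant that equals $0$ below $c'_\varepsilon$ and $1$ above $2c'_\varepsilon$.

*Step 3: integration by parts.* The quantity $\partial_{ij}[g(\Xi^N_t)]$ is the right-invariant derivative of $g$ along $\mathsf J_{ij}$. On the support of $\omega$, the matrix $\mathsf J^\top(\mathsf J\mathsf J^\top)^{-1}$ therefore expresses every right-invariant derivative through the $\partial_{ij}$. Coordinate derivatives are polynomial combinations of right-invariant ones. Moreover,

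$$\mathbb E[\partial_{ij}\Phi\mid\mathcal G]=\mathbb E[\Phi S_{ij}\mid\mathcal G],\qquad S_{ij}=-N^{-1/2}\sum(\log\varpi)'(\zeta^j).$$

The summands are conditionally independent and centered, so $S_{ij}$ and its $\partial$-derivatives are bounded in every $L^q$. At most two integrations by parts, followed by Hölder's inequality, give (14). ∎

**Lemma 5.** *The variable $\Xi_1$ has a density $\varrho$, and $E_j(1)\varrho\in L^1$. Uniformly over Borel functions $|g|\le1$,*

$$\mathbb Eg(\Xi_1^N)\to\int g\varrho,\qquad\sqrt N\,\mathbb E[g(\Xi_1^N)\chi^j(Y_N)]\to-\Gamma\int g\,E_j(1)\varrho .$$

*Proof.* Let $\nu_N$ be the signed measure defined by the second expectation. Let $\nu_N^\omega$ be the same measure with the weight $\omega$ inserted. For $g\in C_c^\infty$, (11) gives

$$\nu_N^\omega(g)=\nu'_N(g)+\sum_l\int_0^{N/2}\mathbb E\Big[\omega\,(E_l(t)g)(\Xi^N_t)\,(h^lP_s\chi^j)(Y_{N-s})\Big]ds,\qquad t=1-\frac sN. \tag{15}$$

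Here $\nu_N'$ is a measure of total variation $O(\sqrt Ne^{-cN})$. The last factor in the expectation is $\mathcal G$-measurable and $O(e^{-cs})$.

Apply (14) to (15), first for $g$ and then with a first derivative of $g$ in place of $g$. It follows that $\nu_N^\omega-\nu'_N$ has a density whose $BV$ norm is at most $C_\varepsilon$. These densities are also tight, by (14) and Lemma 3. So they lie in a compact subset of $L^1$.

It remains to control the weight $1-\omega$. Its mean is small, but it is multiplied by $\sqrt N$. We deal with it by restarting at time $N/2$.

Let $\alpha(N)=\sup_y\|\nu_N\|_{TV}$. An affine change of time preserves polynomials of degree less than $L$. Hence $(\Xi^N_{1/2})^{-1}\Xi_1^N$ is a fixed function of the variable $\Xi_1^{N/2}$ built from the shifted noise. By the Markov property,

$$\|\nu_N-\nu_N^\omega\|_{TV}\le\sqrt2\,\varepsilon\,\alpha(N/2). \tag{16}$$

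With $\varepsilon=\frac12$ this gives $\alpha(N)\le C+\alpha(N/2)/\sqrt2$ for large $N$. Since $\alpha(N)\le C\sqrt N$ always, $\alpha$ is bounded.

Now (16) shows that, for every $\varepsilon$, the measures $\nu_N$ eventually lie within $C\varepsilon$ of a compact subset of $L^1$. So every subsequence, with arbitrary initial values $y_N$, has a further subsequence that converges in total variation to an $L^1$ function.

To identify the limit, use (15) with $\omega=1$. For fixed $s$, replace $\Xi^N_t$ by $\Xi^N_{t-N^{-1/2}}$ and apply Lemma 1(a). The integrand tends to $\mathbb E[(E_l(1)g)(\Xi_1)]\,\pi(h^lP_s\chi^j)$, which vanishes for $l\ne j$. Dominated convergence and (3) give

$$\nu_N(g)\to\Gamma\,\mathbb E[(E_j(1)g)(\Xi_1)].$$

The same compactness argument, with (14) applied directly, shows that the law of $\Xi^N_1$ converges in total variation to a density $\varrho$. Left-invariant fields are divergence free, so the claim follows. ∎

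### D. Forecasting from a measurement

**Lemma 6.** *Hold the control at $u$, start from $x$, and let $O=X_\delta+\delta^K\vartheta$. The following hold uniformly over $x$, $u$ and Borel functions $|g|\le1$.*

*(a) Under (A1) and (A2), $\ \sqrt\tau\,|\mathbb E[g(O)\chi(Y_N)]|\le(C\kappa_\tau+o(1))\,\delta$.*

*(b) If also (A3) holds and $\delta\le\tau^{3/5}$, then $z=T_{x,u}(O)$ satisfies*

$$\mathbb Eg(z)\to\mathbb Eg(\hat\Xi_1),\qquad\sqrt N\,\mathbb E[g(z)\chi(Y_N)]\to\Gamma\,\mathbb E[g(\hat\Xi_1)\eta].$$

*Proof.* First let $\delta\le\tau^{3/5}$. Then $\rho:=\delta/\sqrt\tau\le\delta^{1/6}$ and $N\le\delta^{-2/3}$. In particular $|O-x|=O(\rho)$.

The curve $e^{-\delta tf}(X_{\delta t})$, $0\le t\le1$, is driven by $W^N$ along the fields

$$\sqrt\delta\,(e^{\delta tf})^*\sigma_j=\sum_{k<L}\frac{t^k}{k!}e_{jk}^\delta+O(\delta^{L+1/2}).$$

We use the Chen–Strichartz expansion [16] in the following form. If $C_b^\infty$ fields are driven by a path of length $O(\rho)$, the endpoint differs by $O(\rho^{L+1})$ from the time-one flow of the step-$L$ logarithm of the iterated integrals. The path $\sqrt\delta\,W^N$ has such a length. Therefore

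$$X_\delta=e^{\delta f}\big(\Phi(\Xi_1^N)\big)+O(\rho^{L+1}),\qquad\Phi(\xi):=e^{\xi^\delta}(x). \tag{17}$$

Choose $L\ge6(K+1)$. The average of $g(x'+\delta^K\vartheta)$ over $\vartheta$ is $C\delta^{-K}$-Lipschitz in $x'$. So dropping the remainder in (17) changes the expectations by $O(\delta)=o(N^{-1/2})$.

(a) Lemma 5 now gives the bound $C\sqrt{\tau/N}$, as required. If instead $\delta>\tau^{3/5}$, condition on the past at time $\delta-\delta'$, where $\delta'=\tau^{3/5}$. The argument above applies to the remaining interval, because $\delta^K\ge\delta'^K$. It gives the bound $C\tau^{7/10}=o(\delta)$.

(b) Let $\Pi:G\to\hat G$ be the quotient map. In exponential coordinates it is the linear projection onto $\mathfrak m$. We claim that $Q=(\Phi|_{\mathfrak m})^{-1}\circ\Phi$ tends to $\Pi$ in $C^1$ on compact sets.

Let $\Sigma_{x'}$ be the inverse of $z\mapsto z^\delta(x')$ on $\mathfrak m$. By (A3), it has norm $O(\delta^{-r/2})$, and

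$$\Sigma_{x'}\,v^\delta(x')=\Pi v+O(\sqrt\delta),\qquad v\in\mathfrak g .$$

By the Campbell–Hausdorff formula, the left-invariant derivative of $\Phi$ along $v$ is $v^\delta(\Phi)+O(\delta^{(L+1)/2})$ on compact sets. Since $L\ge r$, it follows that $\Sigma_\Phi\,d\Phi\to\Pi^*\Omega$ locally uniformly, where $\Omega$ is the Maurer–Cartan form of $\hat G$. In particular, the restriction $\Omega_\delta$ of $\Sigma_\Phi\,d\Phi$ to $\mathfrak m$ tends to $\Omega$.

The chain rule gives $\Omega_\delta(Q)\,dQ=\Sigma_\Phi\,d\Phi$, with $Q(0)=0$. Along rays from the origin, this is an ordinary differential equation that converges to the one solved by $\Pi$. Hence $Q\to\Pi$, and then $dQ\to d\Pi$. This proves the claim.

The first and second derivatives of $T_{x,u}(o)$ in $(x,o)$ are $O(\delta^{-r/2})$. The measurement error therefore changes $Q$ by $O(\delta^{K-r/2})=o(1)$ in $C^1$.

Append the complementary linear coordinates $\xi-\Pi\xi$ to this perturbed map. The result tends to the identity in $C^1$ on every ball. By change of variables, the image of any fixed $L^1$ density under the perturbed map converges in total variation to its image under $\Pi$. The images of $\varrho$ and $E_j(1)\varrho$ under $\Pi$ are $\hat\varrho$ and $E_j(1)\hat\varrho$. The latter vanishes wherever $\hat\varrho$ does, because $\hat\varrho$ is smooth and non-negative. Lemma 5 now gives (b) and $\eta\in L^1$. Taking $g=1$ gives $\mathbb E\eta=0$. ∎

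### E. The closed loop

Let $\mathcal F_k$ be generated by $Y$ up to time $kN$ and by $\vartheta_0,\dots,\vartheta_k$. Put

$$\Delta_k\varphi=\mathbb E[\varphi(x_{k+1})-\varphi(x_k)\mid\mathcal F_{k-1}].$$

**Lemma 7.** *Let $\varphi$ be as in Lemma 2. The following hold uniformly over policies and $k\ge1$.*

*(a) $\Delta_k\varphi=\delta\,\mathbb E[\mathcal A^{U_k}\varphi(O_k)\mid\mathcal F_{k-1}]+O(\kappa_\tau\delta)+o(\delta)$. This remains true for $\varphi(x)=p^\top x$ when $p$ is a bounded function of $O_0,\dots,O_k$.*

*(b) Assume (A3) and $\liminf\kappa_\tau>0$. Then*

$$\Delta_k\varphi=\delta\,\mathcal A^a_{\kappa_\tau}\varphi(x_{k-1})+o(\kappa_\tau\delta)$$

*for some rule $a$ determined by $\mathcal F_{k-1}$. If the policy plays a rule from a fixed finite set of simple rules, chosen before $O_k$ is read, then $a$ may be taken to be that rule.*

*Proof.* Apply Lemma 2 conditionally on $\mathcal F_k$. In its right side, replace $x_k$ by $O_k$. This costs $O(\delta^{K+1}+\sqrt\tau\,\delta^K)=o(\delta)$. Given $\mathcal F_{k-1}$, both $\mathcal A^{U_k}\varphi(O_k)$ and $\nabla\varphi(O_k)\sigma(O_k,U_k)$ are bounded Borel functions of $O_k$. Lemma 6(a) gives (a).

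For (b), note that $\delta\le\tau^{3/5}$ for small $\tau$. Write $U_k=a(z)$ with $z=T_{x_{k-1},U_{k-1}}(O_k)$, and apply Lemma 6(b). In the resulting expectations, $T^{-1}(\hat\Xi_1)-x_{k-1}\to0$ in probability and $\eta$ is integrable. So the coefficients can be frozen at $x_{k-1}$.

Playing a rule uses $O_{k-1}$ in place of $x_{k-1}$, which shifts $z$ by $O(\delta^{K-r/2})$. For a simple rule, this changes $a(\hat\Xi_1)$ with probability $o(1)$. ∎

### F. Proof of Theorem 1

*The limiting control problem.* If $\kappa=0$, use only constant rules throughout. The operators $\mathcal A^a_\kappa$ have uniformly bounded smooth coefficients. The square roots of their diffusion matrices are uniformly Lipschitz [18, Theorem 5.2.3]. Hence $w$ is the value function of a controlled diffusion, and (9) obeys the comparison principle [19].

By (A1), the family of coefficients is totally bounded in the supremum norm, and simple rules are dense in it. Let $S_t^ag$ be the cost (8) over the horizon $t$ for the diffusion with generator $\mathcal A_\kappa^a$.

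We use two theorems of Krylov for possibly degenerate diffusions with bounded Lipschitz data. For every $\varepsilon>0$:

- **(K1)** [20] There is $\varphi\in C_b^\infty([0,T]\times\mathbb R^n)$ with $|\varphi(t,\cdot)-w(T-t,\cdot)|\le\varepsilon$ and $\partial_t\varphi+H_\kappa\varphi-\beta\varphi+\ell\ge0$.
- **(K2)** [21] Restricting the controls to be constant on the intervals of a sufficiently fine uniform grid changes the value by at most $\varepsilon$, uniformly in $x$. The required mesh depends only on $\varepsilon$, $T$, and the bounds and Lipschitz constants of the data.

By (K2) and continuous dependence on the coefficients, there are an integer $m$ and a finite set $\mathcal R$ of simple rules such that

$$g_0=g,\qquad g_{i+1}=\min_{a\in\mathcal R}S^a_{T/m}g_i\qquad\text{satisfy}\qquad g_m\le w(T,\cdot)+\varepsilon. \tag{18}$$

*A Dynkin formula.* Put $\bar D_k=\exp(-\delta\sum_{i\le k-2}\beta(x_i))$. Both $\bar D_k$ and $\bar D_{k+1}$ are $\mathcal F_{k-1}$-measurable. By Lemma 2, $\mathbb E|\bar D_k-D_{k\delta}|=O(\sqrt\delta)$ for $k\delta\le T$.

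For $\varphi\in C_b^\infty([0,T]\times\mathbb R^n)$, write $\varphi_k=\varphi(k\delta,\cdot)$. Then

$$\mathbb E\big[\bar D_{k+1}\varphi_{k+1}(x_{k+1})-\bar D_k\varphi_k(x_k)\,\big|\,\mathcal F_{k-1}\big]=\bar D_k\Big[\Delta_k\varphi_k+\delta(\partial_t\varphi-\beta\varphi)(k\delta,x_{k-1})\Big]+o(\delta). \tag{19}$$

Any single step omitted from a sum of these terms costs $O(\sqrt\delta)$.

*(C1), lower bound.* By Lemma 7, every policy has $\Delta_k\varphi_k\ge\delta H_\kappa\varphi_k(x_{k-1})-o(\delta)$. Sum (19) for the function in (K1). This gives $J(T,x)\ge w(T,x)-2\varepsilon-o(1)$.

*(C1), upper bound.* Divide $[0,T]$ into $m$ equal stages, rounded to the sampling grid. When $i+1$ stages remain, choose $a\in\mathcal R$ minimizing $S^a_{T/m}g_i$ at the current measurement. Play it from the next sample until the stage ends.

The functions $g_i$ and $S^a_{T/m}g_i$ are Lipschitz. Mollify $g_i$ to $\tilde g_i$, with arbitrarily small uniform error. For a simple rule, the diffusion matrix has the smooth square root $\big(\mathbb P[a(\hat\Xi_1)=u]^{1/2}\sigma(\cdot,u)\big)_u$. Hence $S^a_{T/m-t}\tilde g_i$ is a solution of the backward equation with bounded derivatives.

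Sum (19) for this function, using Lemma 7. Conditionally on the past, the cost of the stage with terminal cost $g_i$ is at most $g_{i+1}+o(1)$, evaluated at the initial state of the stage. Induction and (18) give $J(T,x)\le w(T,x)+\varepsilon+o(1)$. This proves (C1).

*(C2).* Take $\beta=0$, $g=V$ and $T=1$. The upper bound extends to this unbounded Lipschitz $g$. Indeed, truncating $g-g(x)$ at $\pm M$ changes the costs of the limiting diffusions from $x$ by $O(1/M)$, uniformly in $x$, so (18) remains valid. When $\beta=0$, (19) uses only bounds on the derivatives of $\varphi$.

The function $V+c_0t$ is a supersolution of (9), so $w(1,\cdot)\le V+c_0$. Repeat the policy above on consecutive intervals $[t,t']$ of length $1+O(\delta)$. On each of them,

$$\mathbb E\int_t^{t'}\ell(X_s)\,ds+\mathbb EV(X_{t'})\le\mathbb EV(X_t)+c_0+\varepsilon+o(1).$$

Sum over the intervals, use $V\ge0$, and let $\varepsilon\to0$ slowly with $\tau$.

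*(C3).* For $\ell=1$ and $g=0$, we have $J(T,x)=\mathbb E[\theta\wedge T]$. So $\Theta$ is the increasing limit of the continuous functions $w(T+t,x)$ as $T\to\infty$. By stability of viscosity supersolutions, $\Theta$ is a lower semicontinuous supersolution of (9) that does not depend on $t$. That is, $H_\kappa\Theta\le-1+\beta\Theta$.

If $V$ is another such function, then $\min(V(x),t)$ is a supersolution of (9) that is bounded on $[0,T]$. Comparison gives $w(T,\cdot)\le V$, and hence $\Theta\le V$.

*(C4).* By Lemma 7(a),

$$\mathbb EV(x_{k+1})-\mathbb EV(x_k)\le\delta\big(c_0-\mathbb E\ell(O_k)+o(1)\big).$$

Sum over $k$, and use $V\ge0$ and the moment bound of Lemma 2. ∎

### G. Proof of Theorem 2

Fix $\varepsilon>0$. Put $V_\lambda(o)=\min_y\big[V(y)+|o-y|^2/(2\lambda^2)\big]$, and select a minimizer $y$ as a Borel function of $o$. Then $p=(o-y)/\lambda^2$ is a proximal subgradient of $V$ at $y$, and

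$$V_\lambda(o')\le V_\lambda(o)+p^\top(o'-o)+\frac{|o'-o|^2}{2\lambda^2}. \tag{20}$$

We have $|p||o-y|\le2(V(o)-V(y))$. By uniform continuity, $|o-y|\le C\lambda$ and $|p||o-y|\to0$ uniformly as $\lambda\to0$. So we can fix $\lambda$ with $H_\infty(o,p)\le-\ell(o)+\varepsilon$ for all $o$.

The vectors $p$ are bounded. Hence there is a finite set of simple rules that contains, for each $o$, a rule $a$ with

$$\mathbb E\big[p^\top\sigma(o,a(\hat\Xi_1))\eta\big]\le-\ell(o)+2\varepsilon .$$

Use blocks of $m$ steps. At the first index $k$ of a block, compute $p$ and $a$ from $O_k$, and play $a$ during the other $m-1$ steps. Apply Lemma 7(a) to the first step, Lemma 7(b) to the others, and Lemma 2 to the quadratic term in (20). Since $\kappa_\tau\to\infty$,

$$\mathbb EV_\lambda(O_{k+m})-\mathbb EV_\lambda(O_k)\le\kappa_\tau\delta\Big[(m-1)\big(2\varepsilon-\mathbb E\ell(O_k)\big)+C_\lambda+o(1)\Big].$$

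Summing over blocks and using $V_\lambda\ge0$ gives $\langle\ell\rangle\le2\varepsilon+C_\lambda/(m-1)+o(1)$. Let $m\to\infty$ and then $\varepsilon\to0$, and choose the policies diagonally. ∎

### H. Proof of Theorem 3

Choose a smooth $1$-periodic function $S$ with values in $[1,2]$ and $\int_0^1S'^3/S>0$. A steep rise followed by a slow descent has this property. Put $s(v)=S(\varepsilon v)$. With $\eta$ standard normal, define

$$\mathsf G(v)=\mathbb E\big[s(v+s(v)\eta)\,\eta\big],\qquad\mathsf K\Psi(v)=\mathbb E\,\Psi(v+s(v)\eta).$$

Let $\Psi(v)=\varepsilon^{-1}\Psi_0(\varepsilon v)+\varepsilon\Psi_1(\varepsilon v)$, with $\Psi_0$ and $\Psi_1$ smooth and periodic. Taylor's formula gives

$$\mathsf G+\mathsf K\Psi-\Psi=\varepsilon\Big(SS'+\tfrac12S^2\Psi_0''\Big)+\varepsilon^3\Big(\tfrac12S^3S'''+\tfrac18S^4\Psi_0''''+\tfrac12S^2\Psi_1''\Big)+O(\varepsilon^5).$$

The choice $\Psi_0''=-2(\log S)'$ cancels the first bracket. Integration by parts gives $\int SS'''=0$ and $\int S^2(\log S)'''=2\int S'^3/S$. So there is a periodic $\Psi_1$ that makes the second bracket equal to the constant

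$$-\frac{\int S'^3/S}{2\int S^{-2}}<0 .$$

Fix $\varepsilon$ so small that $\mathsf G+\mathsf K\Psi-\Psi\le-c_1$ for some $c_1>0$.

Let $\varphi=\tanh$, so that $\varphi'=\operatorname{sech}^2$ and $|\mathcal A^u\varphi|\le5\varphi'$. Put $v=x_{k-1}/\sqrt\delta$. For the stated policy, the rule in Lemma 7(b) is $a(z)=s\big(v+(s(v)+o(1))z+o(1)\big)$. Therefore

$$\Delta_k\varphi\le\delta\,\varphi'(x_{k-1})\big(5+\kappa_\tau\mathsf G(v)\big)+o(\kappa_\tau\delta).$$

By Lemma 6(b), the bounded function $\psi(x)=\varphi'(x)\Psi(x/\sqrt\delta)$ satisfies

$$\mathbb E[\psi(x_k)\mid\mathcal F_{k-1}]-\psi(x_{k-1})=\varphi'(x_{k-1})(\mathsf K\Psi-\Psi)(v)+o(1).$$

Multiply the second relation by $\kappa_\tau\delta$, add it to the first, take expectations and average over $k$. The left sides telescope, and $\varphi$ and $\psi$ are bounded. We obtain $(c_1\kappa_\tau-5)\langle\operatorname{sech}^2\rangle\le o(\kappa_\tau)$. The theorem follows with $\kappa_0=5/c_1$. ∎
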